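# Evacuation Equilibria Beyond Confluent Routes: One Contact Is Strongly Polynomial, Two Are NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evacuation plan works only if evacuees have no reason to abandon it. In the game EGRES of Islam et al., each of $N$ sources chooses one route and a departure schedule under hard road capacities. A feasible pure Nash equilibrium always exists. However, the known algorithm requires all routes, including deviations, to be confluent, and its running time grows with the number of evacuees. In this paper, we measure a deviation by its *contacts*, the separate stretches that it shares with the routes of the non-deviating players. We show that: (i) in every network, a strongly polynomial algorithm finds a feasible outcome on which no player or coalition can improve by routes with at most one contact. Forks may be allowed at any chosen nodes, and allowing none gives the confluent case. (ii) Against two contacts, and hence in the unrestricted game, finding a feasible $\alpha$-approximately stable outcome in general directed networks is NP-hard, for every constant $\alpha$ and for some $\alpha=\Omega(N^{1/5})$. The factor $2N$ is achievable. (iii) Finding an exact feasible equilibrium of the unrestricted game is strongly NP-hard even in acyclic networks.

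## I. Introduction

When a hurricane or wildfire approaches a city, the authorities tell each neighborhood which road to take and when to leave. They can rarely enforce these instructions. It is therefore natural to look for a plan from which no neighborhood can profitably deviate.

Islam, Chen, Marathe, Mortveit, Swarup and Vullikanti [1] model this by the *Evacuation Game: Routing and Scheduling* (EGRES). They prove that a feasible equilibrium always exists, and they ask whether one can be found efficiently [1, Problem 3]. Their main algorithmic result [1, Theorem 2] answers this under the *Confluent Route Constraint* (CRC), which forbids routes to separate once they have met. Their *Sequential Action Algorithm* (SAA) takes $O(n^3+m^2n\log n+Mmn^2)$ time for $n$ nodes, $m$ edges and $M$ evacuees. This is pseudo-polynomial when populations are written in binary. It also gives no guarantee against a player who simply takes another exit from a shared road.

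In this paper, we strengthen this theorem and settle the question for the unrestricted game. As our **first** contribution, we give a strongly polynomial algorithm whose outcome is stable against deviations that join the other routes once and may leave them again (Theorem 1). The guarantee covers coalitions. Under CRC, the algorithm replaces $M$ in the bound above by the number of players $N$. For scale, the Harris County instance of [1] has $M\approx1.5$ million and $N=374$.

As our **second** contribution, we show that one contact is the limit in general directed networks. If a deviation may join the other routes twice, then even approximate stability is NP-hard to achieve, up to a polynomial factor (Theorem 2). For every constant factor, a constant number of players suffices.

**Finally**, we show that the hardness of exact equilibria does not depend on cycles. Finding a feasible equilibrium is strongly NP-hard in acyclic networks (Theorem 3).

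## II. Related Works

Confluent evacuation plans were studied by Even, Pillac and Van Hentenryck [2]. Golin, Khodabande and Qin [3] and Islam et al. [4] showed that optimal confluent plans are hard to approximate. These results concern the social optimum and say nothing about finding an arbitrary equilibrium.

The closest work is [1]. From it we take the sequential scheme, the bound on the completion time, and the use of one shortest path search per capacity value. The last idea goes back to the quickest path problem [5]. Piecewise constant descriptions of flows on trees were used by Mamada et al. [6].

Hardness is known for several routing games with queues. Harks et al. [7] proved that equilibria are NP-hard to compute under local priority lists. Ismaili [8] proved that best responses in FIFO games are hard to approximate and that deciding the existence of an equilibrium is $\Sigma_2^p$-complete. Hard best responses alone do not make equilibria hard: Hoefer et al. [9] give games in which the former are NP-hard and the latter are easy. In EGRES, all players may use all destinations, and no rule decides who yields on a full edge. Our reductions must therefore handle every way of dividing the capacity.

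Hall, Hippler and Skutella [10] proved strong NP-hardness for multicommodity flows over time on simple paths without waiting. Fleischer and Skutella [11] showed that waiting can help when there are several commodities, which motivates our first reduction. That reduction uses the standard encoding of two disjoint paths as one simple path through a prescribed edge [12], [13].

## III. Problem Formulation

We first recall the game of [1] and then define the notions of stability that we study.

**Definition 1.** An *evacuation network* is a directed graph with $n$ nodes and $m$ edges. Edge $e$ has a positive integer travel time $\tau_e$ and a positive integer capacity $c_e$, which limits the number of evacuees entering it per timestep. Player $i\in[N]$ has $d_i\ge1$ evacuees at her own source $s_i$. Some non-source nodes are *safe*, and every source can reach one. We write $M=\sum_i d_i$, $\tau=\sum_e\tau_e$, and $r$ for the number of distinct capacities.

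**Definition 2.** In EGRES, an *action* of player $i$ consists of a *route* and a *schedule*. The route is a simple path from $s_i$ to a safe node. The schedule gives the number $x_i(t)$ of her evacuees departing at each timestep $t\ge0$. Evacuees do not wait after departing. An *outcome* is one action per player. It is *feasible* if no capacity is exceeded and everyone arrives by $T_{max}=n\tau+M-1$. The *cost* of a player is the sum of her evacuees' arrival times.

In [1], a player involved in a violation receives a prohibitive penalty, and the equilibria sought are those in which nobody is penalized. Accordingly, we consider only feasible outcomes and deviations that keep them feasible.

Stopping a route at its first safe node never hurts, so we delete all edges leaving safe nodes. Arrivals at a safe node do not interact, so when comparing routes we give each edge entering a safe node its own copy of that node.

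**Definition 3.** Let $F$ be a union of routes. The *contacts* of a route $Q$ with $F$ are the connected components of $Q\cap F$, the graph of their common nodes and edges. A *fork* of $F$ is a node with at least two outgoing edges in $F$. An outcome *respects* a node set $\Phi$ if the union of its routes has no fork outside $\Phi$.

Thus an outcome satisfies CRC exactly when it respects $\Phi=\emptyset$.

**Definition 4.** Let $\alpha\ge1$. A feasible outcome is an *$\alpha$-equilibrium* if no player can divide her cost by more than $\alpha$ by deviating. It is *$\alpha$-stable against $\ell$ contacts* if this holds for deviations with at most $\ell$ contacts with the union of the other routes. An *equilibrium* is a $1$-equilibrium.

An equilibrium always exists [1, Theorem 1], and it has all of these properties.

**Example 1.** Let $N\ge2$ sources, each with $d$ evacuees, have one edge each to a hub. The hub has edges to $N$ safe nodes. All capacities and travel times are $1$. Under CRC everyone takes the same edge out of the hub, so some player pays at least $Nd^2/2$. By taking an unused edge, a deviation with one contact, she would pay $d(d+3)/2$. For large $d$, every confluent outcome is therefore unstable by a factor of almost $N$.

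We consider the following problems.

**Problem 1.** Against how many contacts can stability be achieved in polynomial time?

**Problem 2** ([1, Problem 3]). Is there a polynomial-time algorithm for finding an equilibrium when routes are unrestricted?

We call a search problem NP-hard if a polynomial-time algorithm for it implies P = NP.

## IV. Theoretical Analysis of EGRES

### A. Stability Against One Contact

Fix a set $\Phi$ of nodes where forks are allowed, and number the players in any order. Let $F_i$ be the union of the routes of players $1,\dots,i$. An action of player $i$ is *admissible* if:

- its route $Q$ has at most one contact with $F_{i-1}$;
- $F_{i-1}\cup Q$ has no fork outside $\Phi$;
- together with the earlier actions, it exceeds no capacity.

An admissible action always exists. The player can follow any route until it first meets $F_{i-1}$, continue along an earlier route, and send her evacuees one at a time after all earlier evacuees have arrived.

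> **Algorithm 1: Sequential Forest Algorithm (SFA).**
> For $i=1,\dots,N$, give player $i$ an admissible action of minimum cost, computed as in Lemma 2. Return the resulting outcome.

**Lemma 1.** *Ignoring directions, each $F_i$ is a forest. Every tree of $F_N$ contains at most one tree of $F_i$.*

*Proof.* A route without contacts forms a new tree. A route with one contact attaches at most two pendant paths to one existing tree. Neither step creates a cycle or joins two trees. ∎

#### 1) Calculating a best admissible action

Write $F=F_{i-1}$. For each capacity value $c$, consider only edges of capacity at least $c$, and compute the following shortest paths where they exist:

- $P_c$, from $s_i$ to a safe node, avoiding $F$;
- $P_c(u)$ for $u\in F$, from $s_i$ to $u$, with $u$ as its only node in $F$;
- $P'_c(v)$ for $v\in F$, from $v$ to a safe node, with $v$ as its only node in $F$.

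The last two may consist of a single node. The *candidates* for $c$ are $P_c$ and the walks
$$P_c(u)\;F[u,v]\;P'_c(v),$$
where $v$ is safe or in $\Phi$, and $F[u,v]$ is a directed path from $u$ to $v$ in $F$. This path is unique by Lemma 1.

Each candidate is scheduled greedily. At each timestep we send as many of the remaining evacuees as the bound $c$ and the residual capacities on $F[u,v]$ allow.

**Lemma 2.** *A candidate of minimum cost is an admissible action of minimum cost.*

*Proof.* Take any admissible action, with route $Q$, and let $c$ be the smallest capacity on $Q$. If $Q$ avoids $F$, then the candidate $P_c$ costs no more.

Otherwise $Q\cap F=F[u,v]$ for some $u,v$. If $v$ is not safe, it has an outgoing edge in $F$, so $Q$ forks there and $v\in\Phi$. Replace the part of $Q$ before $u$ by $P_c(u)$, and postpone every departure by the time saved. Replace the part after $v$ by $P'_c(v)$. Every evacuee traverses $F[u,v]$ at the same time as before and arrives no later. The greedy schedule on this walk is at least as good. Hence some candidate costs no more than the given action.

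It remains to show that a cheapest candidate is a simple path, since it is then admissible by construction. If it is not simple, $P_c(u)$ and $P'_c(v)$ share a node outside $F$. Shortcutting there gives a strictly shorter walk that avoids $F$ and has capacity at least $c$. Then $P_c$ is a strictly cheaper candidate, a contradiction. ∎

**Lemma 3.** *SFA uses $O(Nr(m\log n+Nn^2))$ arithmetic operations, including integer divisions. For $\Phi=\emptyset$ it uses $O(Nr(m\log n+Nn))$. All numbers have polynomial bit length, and each schedule consists of $O(N)$ intervals of constant rate.*

*Proof.* On each tree, choose integer labels $\pi$ with $\pi(v)-\pi(u)=\tau_{uv}$ for every edge $(u,v)$. Trees only grow by pendant paths, so a label never needs to change. An evacuee who is at node $v$ at time $t$ has *phase* $t-\pi(v)$. Her phase is constant along her route.

We claim that after $i$ turns there is a set of at most $3i$ *breakpoints* such that the load of every edge, as a function of the phase, changes only at breakpoints. Let $\varphi$ be the phase corresponding to player $i$'s departure time $0$, and let $\varphi'$ be the phase of her last departure. Her rate is zero before $\varphi$ and after $\varphi'$. On $[\varphi,\varphi')$ it is a minimum of $c$ and residual capacities, so it changes only at old breakpoints. Adding $\varphi$, $\varphi'$ and $\varphi'+1$ proves the claim by induction.

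In one turn, the shortest paths take $O(rm\log n)$ operations. A backward search in $F$ from each allowed $v$ gives the residual capacity of every $F[u,v]$, as a function of the phase, in $O(N)$ operations per pair $(u,v)$. A candidate is then evaluated in $O(N)$ operations, by scanning the intervals between breakpoints and summing arithmetic progressions. There are $O(n^2)$ pairs. If $\Phi=\emptyset$, then $u$ determines $v$, and there are $O(n)$ pairs. Updating the loads takes $O(Nn)$ operations. All numbers are polynomially bounded in $n$, $\tau$, $M$ and the capacities. ∎

#### 2) Stability of the outcome

Removing other players' routes can in general split one contact into several. So a deviation with one contact in the final outcome need not, a priori, have been available at the player's turn. Lemma 1 rules out this difficulty.

**Theorem 1.** *For every instance, every $\Phi$ and every order of the players, SFA returns in strongly polynomial time a feasible outcome that respects $\Phi$. No nonempty set $K$ of players can change their actions so that:*

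1. *the new outcome is feasible and respects $\Phi$;*
2. *each new route has at most one contact with the union of the routes of the players outside $K$;*
3. *every player in $K$ strictly lowers her cost.*

*Proof.* Lemma 3 gives the running time. Capacities and $\Phi$ are respected by construction.

Let $D_i=d_1+\dots+d_i$. We show by induction that the evacuees of the first $i$ players arrive by time $i\tau+D_i-1\le T_{max}$. From time $(i-1)\tau+D_{i-1}$ on, no earlier evacuee is in the network. The greedy schedule of player $i$ then sends at least one evacuee per step until none remain, and her route takes at most $\tau$ steps. This proves the bound, so the outcome is feasible.

Suppose that $K$ deviates as in (1) and (2). Let $i$ be its first member, $Q$ her new route, and $F'$ the union of the routes of the players outside $K$. Then $F_{i-1}\subseteq F'\subseteq F_N$.

If $Q\cap F'$ is nonempty, it is a path in one tree of $F_N$. By Lemma 1, this tree contains at most one tree of $F_{i-1}$. The intersection of two subtrees of a tree is connected or empty. Hence $Q\cap F_{i-1}=(Q\cap F')\cap F_{i-1}$ has at most one component.

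Together with (1), this shows that the new action of player $i$ was admissible at her turn. By Lemma 2, it does not lower her cost. ∎

Taking $\Phi$ to be all nodes gives exact stability against one contact, with no other restriction. The other extreme strengthens [1, Theorem 2].

**Corollary 1.** *A feasible confluent outcome that no coalition can strictly improve for all its members under CRC can be computed in $O(m^2n\log n+Nmn^2)$ operations.*

*Proof.* Take $\Phi=\emptyset$. A confluent route that meets another route coincides with it from then on, so (1) implies (2). For the bound, use $N\le n$ and $r\le m$ in Lemma 3. ∎

### B. Hardness Against Two Contacts

**Theorem 2.** *For every fixed integer $\alpha\ge1$, it is NP-hard to find an outcome that is $\alpha$-stable against two contacts, even with at most $2(4000\alpha)^5$ players and all numbers written in unary. When $N$ is unrestricted, the problem is also NP-hard for the factors $\max\{1,N^{1/5}/5000\}$ and $n^{1/7}$. In particular, all these statements hold for finding $\alpha$-equilibria.*

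We reduce from the following NP-complete problem [12]: given a digraph $D$ and distinct nodes $u_1,v_1,u_2,v_2$, decide whether $D$ has node-disjoint paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$.

The idea is that, however capacity is divided, some player would gain a great deal by passing one bottleneck early and another one late. She cannot wait between them, and taking a sufficiently slow route amounts to solving the instance $D$.

#### 1) Construction

Set
$$h=|V(D)|+2,\qquad q=4000\alpha,\qquad k=q^4,\qquad w=100h.$$
There are $qk$ *light* players with $h$ evacuees each, and $q^3$ *heavy* players with $kh$ evacuees each. Thus $N\le2q^5$ and $M\le2q^3kh$. Unless stated otherwise, an edge has travel time $1$ and capacity $M$.

A *delay block* from node $b$ to node $b'$ consists of $N$ disjoint copies of $D$. In each copy we add the edges $(b,u_1)$, $(v_2,b')$ and, if absent, $(u_1,v_2)$. For each $\ell=2,\dots,qw$, we also add to each copy a *link*: a path from $v_1$ to $u_2$ through one new node, with total travel time $\ell$. A block has three properties.

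- **(B1)** A route that uses a link contains a solution of $D$, namely its parts in that copy before and after the link.
- **(B2)** Every copy can be traversed without a link, and every such traversal takes fewer than $h$ steps.
- **(B3)** If $D$ has a solution, every copy can be traversed in exactly $\ell$ steps, for each integer $\ell\in[h,qw]$. Indeed, the two disjoint paths and the two outer edges take at most $h-2$ steps, and a link supplies the rest.

The network has five junctions $b_1,\dots,b_5$, connected as follows.

| Part | From | To | Capacity | Travel time |
|---|---|---|---|---|
| edge | each heavy source | $b_1$ | $M$ | $1$ |
| *ramp* | $b_1$ | $b_2$ | $3k$ | $3w$ |
| delay block | $b_2$ | $b_3$ | | |
| edge | each light source | $b_3$ | $M$ | $1$ |
| *bridge* | $b_3$ | $b_4$ | $4k$ | $1$ |
| *highway* | $b_4$ | a safe node | $M$ | $q^2w$ |
| delay block | $b_4$ | $b_5$ | | |
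| $3k$ *exits* | $b_5$ | $3k$ further safe nodes | $1$ each | $1$ |

#### 2) Analysis

Fix a feasible outcome, and let $f_e(t)$ be the unused capacity of edge $e$ at time $t$. Let $I_j=[jw,(j+1)w)$. The *free volume* of $e$ in $I_j$ is $\sum_{t\in I_j}f_e(t)$.

**Lemma 4.** *Let $e$ and $e'$ have capacity at most $4k$. Suppose that $e$ has free volume $U$ in $I_1$ and $e'$ has free volume $U'$ in $I_j$. Then some integer $\sigma$ with $(j-2)w<\sigma<jw$ satisfies*
$$\sum_{t\in I_1:\ t+\sigma\in I_j}\min\{f_e(t),f_{e'}(t+\sigma)\}\ \ge\ \frac{UU'}{8kw}.$$

*Proof.* We have $\min\{f_e(t),f_{e'}(t')\}\ge f_e(t)f_{e'}(t')/(4k)$. Summing over $I_1\times I_j$ gives at least $UU'/(4k)$. The difference $t'-t$ takes fewer than $2w$ values, all in the stated range. ∎

**Lemma 5.** *If $D$ has a solution, then every outcome that is $\alpha$-stable against two contacts uses a link.*

*Proof.* Suppose that such an outcome uses no link. Each route enters at most one copy in each block, so a deviating player can always choose a copy that nobody else uses. All deviations below do so. They take a heavy player to the highway or a light player to an exit, so each crosses one block and has at most two contacts. They all finish by time $3q^3h\le T_{max}$.

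We use two simple facts. First, if $U$ evacuees pass through edges of total capacity $c$, their average arrival time is at least $U/(2c)$. Second, by (B2) and the capacity of the ramp,
$$\text{at most }3k(L+h)\text{ heavy evacuees enter the bridge in any }L\text{ consecutive steps.}\tag{1}$$

*Step 1: Heavy players use the highway.* Fix a heavy player and a link-free route to the highway. Call a departure time bad if the ramp or the bridge has less than $k$ unused capacity when she would enter it. More than $2k$ evacuees enter that edge at that time. So there are at most $2\cdot M/(2k)\le2q^3h$ bad times.

By sending $k$ evacuees at each of the first $h$ other times, she finishes by
$$2q^3h+h+(3w+h+2+q^2w)\le3q^3h.$$
Through an exit, her average arrival time would be at least $kh/2>\alpha\cdot3q^3h$. Hence she uses the highway.

*Step 2: Light players use exits.* There are $qkh$ light evacuees, so by Step 1 some exit carries at most $qh/3$ evacuees in total. By (1), in any $qw$ consecutive steps the bridge is full at most
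$$\frac{3k(qw+h)+qkh}{4k}\le0.8\,qw$$
times. A link-free route from a light source to that exit therefore has at least $0.2qw-qh/3\ge h$ usable departure times in $[0,qw)$. So every light player can finish by time $2qw$. The highway alone takes $q^2w>\alpha\cdot2qw$ steps, so no light player uses it.

*Step 3: The bridge has room both early and late.* Only light evacuees enter the bridge during $I_1$. By Step 2 and (B2), they all enter exits within $w+h$ consecutive steps. The free volume of the bridge in $I_1$ is thus at least $4kw-3k(w+h)\ge kw/2$.

Among $I_6,\dots,I_q$ there is a window $I_j$ in which at most $qkh/(q-5)\le2kh$ light evacuees enter the bridge. By (1), the free volume of the bridge in $I_j$ is at least $kw-5kh\ge kw/2$.

*Step 4: Some player gains more than a factor $\alpha$.* At most $4kw$ evacuees enter the bridge during $I_4$, so one of two cases holds.

**Case 1:** At most $2kw$ of them are light. An evacuee who enters an exit during $[4w+h,5w)$ is light and entered the bridge during $I_4$. So at most $2kw+3kh$ evacuees enter exits during $I_4$. The exits have total free volume at least $kw/2$ in $I_4$, and one of them has at least $w/6$.

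Apply Lemma 4 to the bridge in $I_1$ and this exit in $I_4$. It gives a shift $\sigma$ that accommodates at least $w/96\ge h$ evacuees. By (B3), the second block can be traversed in $\sigma-1$ steps. Hence any light player can finish by time $5w=500h$.

However, all $qkh$ light evacuees use the exits, whose total capacity is $3k$. Some light player therefore has average arrival time at least $qh/6>\alpha\cdot500h$, a contradiction.

**Case 2:** At most $2kw$ of them are heavy. An evacuee who enters the ramp during $[w,2w-h)$ enters the bridge during $I_4$. So the ramp has free volume at least $kw-3kh\ge kw/2$ in $I_1$.

Apply Lemma 4 to the ramp in $I_1$ and the bridge in the window $I_j$ of Step 3. It gives a shift $\sigma$ that accommodates at least $kw/32\ge kh$ evacuees. Since $w<\sigma-3w<qw$, the first block can be traversed in $\sigma-3w$ steps. Hence any heavy player can finish by time $(q+1)w+q^2w\le200q^2h$.

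However, all $q^3kh$ heavy evacuees use the ramp. Some heavy player therefore has average arrival time at least $q^3h/6>\alpha\cdot200q^2h$, again a contradiction. ∎

*Proof of Theorem 2.* The instance has size polynomial in $\alpha$ and $h$, even in unary. Take any outcome that is $\alpha$-stable against two contacts; one exists. By (B1) and Lemma 5, it uses a link if and only if $D$ has a solution. This proves the statement for fixed $\alpha$.

For the growing factors, take $\alpha=h^2$. From $N\le2q^5$ we get $N^{1/5}/5000\le\alpha$. Also $n=O(Nqh)=O(\alpha^{6.5})$, so $n^{1/7}\le\alpha$ for all sufficiently large $h$. Stability within either factor thus implies stability within $\alpha$. ∎

A polynomial factor can be attained, so only the exponent in Theorem 2 is left open.

**Proposition 1.** *A $2N$-equilibrium can be computed in strongly polynomial time.*

*Proof.* Compute each player's best action in the empty network by Lemma 2. Let $\ell_i\ge1$ be its travel time and $L_i$ its last departure time, and put $T_i=\ell_i+L_i$. The rate is constant before $L_i$, so the average arrival time is at least $\ell_i+(L_i-1)/2\ge T_i/2$. No deviation in any outcome does better than this action.

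Order the players so that $T_1\le\dots\le T_N$, and delay the schedule of player $i$ by $\sum_{j<i}T_j$. The players then use the network one after another and finish by $\sum_jT_j\le N\tau+M-N\le T_{max}$. Player $i$ finishes by $NT_i$, which is at most $2N$ times her best possible average. ∎

### C. Hardness in Acyclic Networks

The reduction above needs cycles in $D$. For exact equilibria they can be avoided.

**Theorem 3.** *Finding an equilibrium of EGRES is NP-hard even if the network is acyclic and all numbers are written in unary.*

The proof is in the Appendix. In the construction, a common entrance has room for all players but one. Whichever player is left out must cross the traffic of the others, and her best way of doing so describes a minimum vertex cover.

## V. Conclusion

We have extended the equilibrium algorithm of [1] from confluent deviations to deviations with one contact, including those of coalitions, and made it strongly polynomial. Unless P = NP, this cannot be extended to two contacts in general directed networks, even approximately. Exact equilibria of the unrestricted game remain NP-hard in acyclic networks.

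Two questions remain. The best achievable factor lies between $\Omega(N^{1/5})$ and $2N$, and we do not know whether a constant factor is achievable in acyclic networks. Our results concern the worst case, and we have not evaluated SFA on road data.

## Appendix: Proof of Theorem 3

We reduce from Minimum Vertex Cover, which is NP-hard [14]. Let $H$ be a graph with vertices $1,\dots,\nu$ and $\mu\ge1$ edges.

### A. Construction

Let $p=\nu+2\mu$ and $N=2p$. Player $i\le p$ is *light* and has rate $\rho_i=p+i$. Player $i>p$ is *heavy* and has rate $\rho_i=20p+i$. Set
$$R=\sum_i\rho_i,\quad \omega=4R+1,\quad T=3\nu^3\omega^2,\quad \Delta=2NT,\quad W=RN\Delta^2,\quad t_0=W-T.$$
Player $i$ has $d_i=\rho_iW$ evacuees. Then $M=RW$ and
$$W^2/2>(N\Delta+2)M.\tag{2}$$
Let $\lambda_i=i\Delta$ for light $i$, and $\lambda_i=i\Delta+2W$ for heavy $i$.

**Gates.** Each player $i$ has a sequence of *stages*, made of *gates*. A gate $g$ has a *height* and a *start* $\theta_g\in[W-T,W]$.

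- For each vertex $v$ of $H$, one stage has a single gate, of height $v$ and start $t_0+v\omega$.
- For each edge of $H$, one stage has two gates, one per endpoint. The gate for endpoint $v$ has height $v$ and start $t_0+(v-1)\omega$.

List these $p$ gates stage by stage, and name them $(i,j)$, where $j$ runs in increasing order through the players of the other class. Gate $(i,j)$ of height $v$ is an edge of capacity $\rho_i+\rho_j-v$, which is at least $\max\{\rho_i,\rho_j\}$.

There is also an *entrance* edge of capacity $R-1$ and a *tunnel* edge of capacity $22p$. The gates, entrance and tunnel are pairwise node-disjoint. The safe nodes are $z_1,\dots,z_N$.

**Owned edges.** Every other edge is *owned* by a player $i$ and has capacity $\rho_i$. An edge "from $e$ to $e'$" joins the head of $e$ to the tail of $e'$. Each edge has a *lag*, which is zero unless stated. Player $i$ owns the following edges.

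- *Regular edges* lead from $s_i$ to the entrance, then through all gates $(j,i)$ in decreasing order of $j$, and then to $z_i$. The last edge has lag $\lambda_i$. They define her *regular route*.
- *Detour edges* lead:
  - from $s_i$ to each gate $g$ of her first stage, with lag $-\theta_g$;
  - from each gate $g$ of one of her stages to each gate $g'$ of the next, with lag $\theta_g-\theta_{g'}$;
  - from each gate $g$ of her last stage to the tunnel, with lag $\theta_g-W$;
  - from the tunnel to $z_i$, with lag $\lambda_i+W+1$.

  They define her *detours*, each of which passes one gate per stage.
- The *direct edge* $(s_i,z_i)$ has lag $\lambda_i+2$.

**Travel times.** Between gates $(a,b)$, a regular edge lowers $a$ and keeps $b$, while a detour edge keeps $a$ and raises $b$. So the network has a topological order: sources, entrance, gates by increasing $b-a$, tunnel, safe nodes.

Put $\pi=0$ on the sources and $\pi=2W,4W,\dots$ on the subsequent non-safe nodes in this order. On all safe nodes put $\pi=Z$, the next multiple of $2W$. Edge $(u,v)$ has travel time $\pi(v)-\pi(u)$ plus its lag. Lags are at least $-W$, so travel times are positive. All numbers are polynomial in the size of $H$.

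Summing lags gives the following facts.

- The regular route, any detour, and the direct edge of player $i$ take $Z+\lambda_i$, $Z+\lambda_i+1$ and $Z+\lambda_i+2$ steps, respectively.
- Evacuees departing simultaneously on regular routes reach the entrance together. Those departing simultaneously on detours reach the tunnel together.
- At gate $g=(i,j)$, the evacuees departing at time $t$ on a detour of $i$ meet those departing at time $t-\theta_g$ on the regular route of $j$.

### B. Structure of Equilibria

Fix an equilibrium, and let the route of player $i$ take $Z+\lambda_i+\delta$ steps. Her *excess* $E_i$ is her cost minus the cost of sending $\rho_i$ evacuees along her regular route at each time $0,\dots,W-1$. Since $\sum_tx_i(t)=\rho_iW$,
$$E_i=\delta d_i+\sum_{t<W}(W-t)(\rho_i-x_i(t))+\sum_{t\ge W}(t-W)x_i(t).\tag{3}$$
Every edge leaving $s_i$ has capacity $\rho_i$, so all terms of both sums are nonnegative. No other player can reach her direct edge. Hence $E_i\le2d_i$, and in particular $\delta\le2$.

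**Lemma 6.** *Each player uses her regular route, one of her detours, or her direct edge.*

*Proof.* Suppose that the route of $i$ is not her direct edge and ends at $z_j$. The second index of its gates never decreases, so it has at most $p-1$ detour edges between gates. Therefore
$$\delta=\lambda_j-\lambda_i+\kappa W+\eta,\qquad |\eta|\le(p+1)T+1\le\Delta/2,$$
where $\kappa=[\text{the route uses the tunnel}]-[\text{it avoids the entrance}]$ and brackets denote indicators. We first show that $\kappa=0$ and that $j$ is in the class of $i$.

Let $i$ be heavy. If she uses an edge with a light owner, her rate is at most $2p\le\rho_i/10$. Her average departure time is then at least $5W-1$, compared with $(W-1)/2$ at full rate. As $\delta\ge-3W-(N+1)\Delta$, we get $E_i/d_i\ge W-(N+1)\Delta>2$, which is impossible. So all owned edges on her route have heavy owners, and $j$ is heavy. At each gate, the regular and detour edges have owners in different classes. She therefore never switches between the two kinds, and $\kappa=0$.

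Let $i$ be light. A heavy $j$ would give $\delta\ge W-\Delta/2>2$, so $j$ is light. The value $\kappa=1$ would give $\delta\ge W-(N+1)\Delta>2$. If $\kappa=-1$, her first gate has a heavy second index, and so do all her later gates. Since she avoids the tunnel, $j$ would be heavy. Hence $\kappa=0$.

In both cases $\delta=(j-i)\Delta+\eta$. Thus $j\le i$ and $\delta\ge-N\Delta$. If the route had an edge with an owner smaller than $i$, then $x_i(t)\le\rho_i-1$ for all $t$. By (3) and (2), this would give $E_i\ge W^2/2-N\Delta d_i>2d_i$. So all owners on the route are at least $i$, and $j=i$.

If the route uses the entrance, it avoids the tunnel. The second index of its gates then starts at $i$ or above, never decreases, and ends at $i$. So it is her regular route. Otherwise it uses the tunnel. The first index then starts at $i$, never increases, and ends at $i$ or above. So it is one of her detours. ∎

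**Lemma 7.** *Exactly one player does not use her regular route.*

*Proof.* If all players used regular routes, the entrance would force $\sum_i(\rho_i-x_i(t))\ge1$ for every $t$. Then $\sum_iE_i\ge W^2/2>2M$, a contradiction. The same argument at the tunnel shows that a light and a heavy player cannot both use detours, because their rates sum to more than $22p$.

Suppose that at least two players are off their regular routes. Choose one of them, $i$, taking a detour user if there is one. No player of the other class uses a detour, so the gates on the regular route of $i$ are empty. The other players use at most $R-\rho_i-1$ of the entrance's capacity at any time. Thus $i$ can take her regular route at full rate, with excess $0<d_i\le E_i$. This contradicts equilibrium. ∎

### C. Recovering a Minimum Vertex Cover

A detour selects one endpoint of each edge of $H$, and hence a vertex cover $S$. Every minimum vertex cover arises in this way.

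**Lemma 8.** *The player $i$ of Lemma 7 uses a detour that selects a minimum vertex cover.*

*Proof.* For a detour selecting $S$, let $y_S(t)$ be $\rho_i$ minus the largest height of a gate $g$ on it with $\theta_g\le t$, or $\rho_i$ if there is no such gate. Explicitly,
$$y_S(t)=\begin{cases}\rho_i,&t<t_0,\\ \rho_i-(v-1)-[v\in S],&t_0+(v-1)\omega\le t<t_0+v\omega,\quad 1\le v\le\nu,\\ \rho_i-\nu,&t\ge t_0+\nu\omega.\end{cases}$$

Every other player $j$ uses her regular route at rate at most $\rho_j$. So $i$ can send $y_S(t)\ge1$ evacuees at each time $t$ until none remain. At most $\nu T$ of them remain at time $W$, so all depart before $W+\nu T\le M$ and arrive by $T_{max}$. By (3), this action has excess at most $d_i+\nu T^2+\nu^2T^2<2d_i$. Hence $i$ does not use her direct edge.

Let her detour select $S$, and suppose that a minimum vertex cover $S^*$ is smaller. The gate capacities give
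$$x_i(t)\le y_S(t)+\sum_{g=(i,j):\ \theta_g\le t}\bigl(\rho_j-x_j(t-\theta_g)\bigr),$$
where the sum is over the gates on her detour. For $t\le W+\nu T$ we have $t-\theta_g\le(\nu+1)T\le W/2$. By (3) and $E_j\le2d_j$,
$$\sum_{t'\le W/2}(\rho_j-x_j(t'))\le4\rho_j.$$

Write $X(t)=\sum_{t'\le t}x_i(t')$. Each $j$ occurs in at most one gate of the detour, and $4R=\omega-1$. So for $t_0+\nu\omega\le t\le W+\nu T$,
$$X(t)\le\sum_{t'\le t}y_S(t')+\omega-1\le\sum_{t'\le t}y_{S^*}(t')-1.\tag{4}$$

Now let $i$ deviate to a detour selecting $S^*$, with cumulative departures $Y(t)=\min\{d_i,\sum_{t'\le t}y_{S^*}(t')\}$. All her detours take the same time, so her cost falls by $\sum_t(Y(t)-X(t))$. We bound the terms in four ranges.

- For $t<t_0$, the deviation runs at full rate, so $Y(t)\ge X(t)$.
- For each of the next $\nu\omega$ steps, $Y(t)-X(t)\ge-\nu^2\omega$.
- For each of the remaining $T-\nu\omega$ steps before $W$, we have $Y(t)=\sum_{t'\le t}y_{S^*}(t')$. So (4) gives $Y(t)-X(t)\ge1$.
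- For $t\ge W$, either (4) applies or $Y(t)=d_i$. So $Y(t)\ge X(t)$.

Her cost therefore falls by at least $T-\nu\omega-\nu^3\omega^2>0$, which contradicts equilibrium. ∎

An equilibrium exists, and by Lemmas 7 and 8 a minimum vertex cover of $H$ can be read off from any equilibrium. This proves Theorem 3. ∎
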